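# How far from zero can the off-diagonal entries of a tridiagonal matrix with fixed eigenvalues be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A real symmetric tridiagonal matrix with $n$ given distinct eigenvalues is sought whose smallest off-diagonal entry, in absolute value, is as large as possible. Let $\beta$ be the optimal value, $\delta$ the spread of the eigenvalues, and $\kappa$ the smallest geometric mean of the distances from one eigenvalue to the others. We prove that $\frac{\delta}{7}(\kappa/\delta)^5\le\beta\le\kappa$ for every $n\ge2$, and that all off-diagonal entries can be prescribed exactly up to the lower bound. This characterizes, independently of the dimension, the spectra that allow off-diagonal entries comparable to the spread. The exponent 5 cannot be lowered below 2. For arbitrary prescribed off-diagonal entries, we give a solvability condition on the orderings of the eigenvalues that is sufficient, and also necessary up to a factor $3n^2$. Finally, we show that approximating $\beta$ within a factor $2^{n^p}$ is NP-hard for every fixed $p$.

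**Keywords:** inverse eigenvalue problems, Jacobi matrices, bidiagonal coordinates, Thouless formula, determinantal measures

**AMS Subject Classification:** 15A29, 65F18, 47B36, 68Q17

## 1 Introduction

Let $\Lambda$ be a set of $n\ge2$ distinct real numbers, and let $\mathcal T(\Lambda)$ be the compact set of real symmetric tridiagonal matrices with spectrum $\Lambda$. For $A\in\mathcal T(\Lambda)$ we write $b_k=a_{k+1,k}$. A vector $b\in\mathbb R^{n-1}$ that arises in this way is called *attainable*. The quantity of interest is
$$\beta(\Lambda)=\max_{A\in\mathcal T(\Lambda)}\ \min_{1\le k<n}|b_k| .$$

The question comes from the work of Chehab, Oviedo and Raydan [3]. They construct matrices with a given spectrum and pattern in which certain free entries should stay away from zero. To that end they maximize the sum of the squares of those entries, and they report the smallest one, $\min(|NZ|)$, in each experiment. Their first experiment is tridiagonal with a free diagonal, and there $\beta(\Lambda)$ is the best value that any method can report.

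Our main result involves the two numbers
$$\delta=\max\Lambda-\min\Lambda,\qquad \kappa=\min_{\lambda\in\Lambda}\Big(\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}|\lambda-\lambda'|\Big)^{1/(n-1)} .$$
We prove that, for every $\Lambda$,
$$\frac{\delta}{7}\Big(\frac{\kappa}{\delta}\Big)^5\le\beta(\Lambda)\le\kappa, \tag{1}$$
and that every $b$ whose entries are bounded in absolute value by the left side is attainable. The upper bound is classical: it is a finite form of the Thouless formula and the nonnegativity of the Lyapunov exponent [6, 19]. The new part is the converse, with constants that do not depend on $n$. We also obtain a criterion for the attainability of an arbitrary $b$, whose sufficient and necessary forms differ by a factor smaller than $3n^2$.

Several lines of earlier work are related to these results. It is well known that $\beta(\Lambda)>0$; see [2, 7] for constructions. It is also known that close eigenvalues need not force a small off-diagonal entry; see, e.g., [20]. Deciding whether $b$ is attainable is the tridiagonal case of the additive inverse eigenvalue problem [4], which is always solvable with a complex diagonal [8]. The classical conditions for a real solution [9, 13] bound the prescribed entries by a multiple of the smallest gap of $\Lambda$. On infinite lattices, Craig [5] and Pöschel [14] use KAM iterations to realize eigenvalue sequences for which $|\lambda_i-\lambda_j|^{-1}$ grows subexponentially in $|i-j|$. These conditions are only sufficient, and they exclude spectra covered by (1), such as the one with exponentially small gaps in Section 7. We are not aware of an earlier converse to $\beta\le\kappa$ that is uniform in $n$.

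Our proofs use three ideas from elsewhere. The first is the bidiagonal coordinates of Leite, Saldanha and Tomei [11]. The second is ordering by the golden ratio, familiar in scheduling [10]; it plays here the role that Leja orderings play in interpolation [15]. The third is the monotone coupling of determinantal measures of Lyons [12]. Shah and Urschel [16] recently used the resulting random chains to find row permutations with polynomial growth in Gaussian elimination.

In Section 2 we show that the sum of squares generically drives about half of the off-diagonal entries to zero. In Section 3 we obtain the sufficient condition. In Section 4 we prove (1) and extend the existence statement to banded patterns. Section 5 contains the necessary condition, and Section 6 the hardness result. Examples and final comments are given in Sections 7 and 8.

## 2 The sum of squares model

Throughout, $x_1<\dots<x_n$ are the elements of $\Lambda$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For the tridiagonal pattern, model (1) of [3] maximizes $2\sum_kb_k^2$ over $\mathcal T(\Lambda)$. The next result explains why this model cannot be used to find $\beta(\Lambda)$. The bound in it is an inequality of Bloomfield–Watson type [1].

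**Proposition 2.1** *Let $c_i=(x_i+x_{n+1-i})/2$. The maximum of $2\sum_kb_k^2$ over $\mathcal T(\Lambda)$ is $\frac12\sum_{i\le n/2}(x_{n+1-i}-x_i)^2$. Unless all the $c_i$ are equal, every maximizer has some $b_k=0$. If $c_1,\dots,c_{\lceil n/2\rceil}$ are distinct, every maximizer is a direct sum of blocks of order at most two.*

**Proof.** Let $S=\operatorname{diag}((-1)^k)$ and $\tilde A=-SAS$. The eigenvalues of $\tilde A$ in increasing order are $-x_{n+1-i}$. Hence
$$4\sum_kb_k^2-\sum_ix_i^2=tr(A\tilde A)\le-\sum_ix_ix_{n+1-i},$$
with equality only if $A$ and $\tilde A$ have a common ordered eigenbasis [18]. This gives the stated bound. It is attained by the direct sum of the $2\times2$ blocks with constant diagonal and eigenvalues $x_i,x_{n+1-i}$, together with the middle eigenvalue when $n$ is odd.

At a maximizer, the diagonal part $(A-\tilde A)/2$ of $A$ therefore commutes with $A$ and has eigenvalues $c_1,\dots,c_n$. Commutation means that $b_k(a_{kk}-a_{k+1,k+1})=0$ for all $k$. So the diagonal is constant on each unreduced block, and both claims follow. ■

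## 3 Bidiagonal coordinates and a fixed point strategy

Let $(\lambda_1,\dots,\lambda_n)$ be an ordering of $\Lambda$ and let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In the bidiagonal case, the following construction is that of [11].

**Lemma 3.1** *Let $N$ be strictly lower triangular. There is a unique unit lower triangular $L$ with $L(D+N)=DL$, namely*
$$L_{ij}=\sum_{j=k_0<k_1<\dots<k_s=i}\ \prod_{r=0}^{s-1}\frac{N_{k_{r+1}k_r}}{\lambda_i-\lambda_{k_r}},\qquad j<i. \tag{2}$$
*Write $L=XR$, with $X$ orthogonal and $R$ upper triangular with positive diagonal, and let $A=X^\top DX$. Then:*

- *$A=R(D+N)R^{-1}$, and $R$ depends continuously on $N$.*
- *If $\|L-I\|_2\le\varepsilon<1$, the singular values and the diagonal entries of $R$ lie in $[1-\varepsilon,1+\varepsilon]$.*
- *If $N$ vanishes outside the entries $N_{k+1,k}=y_k$, then $A\in\mathcal T(\Lambda)$, and*
$$L_{ij}=\prod_{k=j}^{i-1}\frac{y_k}{\lambda_i-\lambda_k},\qquad a_{k+1,k}=y_k\,\frac{R_{k+1,k+1}}{R_{kk}}. \tag{3}$$

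**Proof.** The equation for $L$ reads $(\lambda_i-\lambda_j)L_{ij}=\sum_{k>j}L_{ik}N_{kj}$, and iterating it gives (2). Since $X=LR^{-1}$, we have $A=RL^{-1}DLR^{-1}=R(D+N)R^{-1}$. The QR factors of a nonsingular matrix depend continuously on it.

The matrices $R$ and $L$ have the same singular values. The diagonal entries of $R$ are its eigenvalues, so they lie between the extreme singular values.

In the last case, $R(D+N)R^{-1}$ is upper Hessenberg with the subdiagonal in (3). Being symmetric, it is tridiagonal. ■

For an ordering of $\Lambda$ and $b\in\mathbb R^{n-1}$, let $M$ be the strictly lower triangular matrix with entries
$$M_{ij}=\prod_{k=j}^{i-1}\frac{|b_k|}{|\lambda_i-\lambda_k|},\qquad j<i.$$
We define, with both extrema taken over the $n!$ orderings,
$$\mu(\Lambda,b)=\min\|M\|_2,\qquad \gamma(\Lambda)=\max\ \min_{j<i}\Big(\prod_{k=j}^{i-1}|\lambda_i-\lambda_k|\Big)^{1/(i-j)} .$$
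We will use two standard facts. The spectral norm does not decrease when the entries are replaced by upper bounds for their absolute values. It is also at most the largest absolute row or column sum.

**Theorem 3.2** *If $\mu(\Lambda,b)\le1/6$, then $b$ is attainable. In particular, $b$ is attainable if $|b_k|\le\gamma(\Lambda)/7$ for all $k$.*

**Proof.** Fix an ordering with $\|M\|_2\le1/6$. For $r\in[\frac12,\frac32]^n$, apply Lemma 3.1 with $y_k=b_kr_k/r_{k+1}$. The product in (3) telescopes, so
$$|L_{ij}|=M_{ij}\,r_j/r_i\le3M_{ij},\qquad j<i.$$
Thus $\|L-I\|_2\le1/2$, and the continuous map $r\mapsto(R_{11},\dots,R_{nn})$ sends $[\frac12,\frac32]^n$ into itself. By Brouwer's theorem it has a fixed point. At that point, (3) gives $a_{k+1,k}=b_k$ for all $k$.

If $|b_k|\le\gamma(\Lambda)/7$, an ordering that attains $\gamma(\Lambda)$ has $M_{ij}\le7^{-(i-j)}$. Its row and column sums are then at most $1/6$. ■

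## 4 A criterion independent of the dimension

To apply Theorem 3.2 we need an ordering in which every run of consecutive terms is well spread over $\Lambda$. One permutation, depending only on $n$, works for all spectra. Let $\varphi=(1+\sqrt5)/2$, and let $\sigma(i)$ be the rank of the fractional part $\{i\varphi\}$ among $\{\varphi\},\{2\varphi\},\dots,\{n\varphi\}$. We call $\lambda_i=x_{\sigma(i)}$ the *golden ordering*.

**Lemma 4.1** *For $i\ne k$ we have $|i-k|\,|\sigma(i)-\sigma(k)|\ge(n-1)/5$.*

**Proof.** Let $d=|i-k|$, let $p$ be the integer nearest to $d\varphi$, and let $e=|d\varphi-p|$. The integer $p^2-pd-d^2=(p-d\varphi)(p+d/\varphi)$ is nonzero. Therefore
$$1\le e(d\sqrt5+e)\le\sqrt5\,de+(de)^2,$$
which gives $de\ge\varphi^{-2}$.

Let $q_1=q_2=1,\ q_3=2,\dots$ be the Fibonacci numbers, and choose $s\ge3$ with $q_s\le n<q_{s+1}$. Recall that $q_r\varphi\equiv(-1)^{r+1}\varphi^{-r}\pmod1$. For $1\le l\le q_s$, one of the indices $l+q_{s-1}$ and $l-q_{s-2}$ lies in $[1,q_s]$. Passing to that index moves $l\varphi$ on the circle $\mathbb R/\mathbb Z$ by $(-1)^s\varphi^{1-s}$ or by $(-1)^s\varphi^{2-s}$, always in the same direction. Hence the first $q_s$ points, and a fortiori the first $n$, leave no gap longer than $\varphi^{2-s}$.

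The interval between $\{i\varphi\}$ and $\{k\varphi\}$ has length at least $e$, and it consists of $|\sigma(i)-\sigma(k)|$ gaps. It follows that
$$d\,|\sigma(i)-\sigma(k)|\ge de\,\varphi^{s-2}\ge\varphi^{s-4}.$$
Finally, $n-1\le q_{s+1}-2<\varphi^{s+1}/\sqrt5$ and $\varphi^5/\sqrt5<5$. ■

**Lemma 4.2** *Let $g=\delta(\kappa/\delta)^5$. In the golden ordering,*
$$\prod_{k=j}^{i-1}|\lambda_i-\lambda_k|\ge g^{\,i-j}\qquad\text{for all } j<i .$$

**Proof.** By scaling, assume that $\delta=1$. Then all distances, and $\kappa$, are at most 1. Let $m=i-j$ and $h=\lceil(n-1)/(5m)\rceil$. By Lemma 4.1, any two of the ranks $\sigma(j),\dots,\sigma(i)$ differ by at least $h$.

For $j\le k<i$, let $I_k$ be the set of $h$ consecutive ranks that starts at $\sigma(k)$ and runs toward $\sigma(i)$. These sets are disjoint and do not contain $\sigma(i)$. Moreover, $|\lambda_i-x_r|\le|\lambda_i-\lambda_k|$ for $r\in I_k$. Discarding the ranks outside these sets, we obtain
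$$\kappa^{n-1}\le\prod_{r\ne\sigma(i)}|\lambda_i-x_r|\le\prod_{k=j}^{i-1}|\lambda_i-\lambda_k|^{h}.$$
Taking $h$-th roots and using $(n-1)/h\le5m$ proves the claim. ■

**Theorem 4.3** *Let $\Lambda$ be any set of $n\ge2$ distinct real numbers.*

*(a) Every $b$ with $\max_k|b_k|\le\frac\delta7(\kappa/\delta)^5$ is attainable.*

*(b) Every attainable $b$ satisfies $|b_1\cdots b_{n-1}|\le\kappa^{n-1}$. Hence (1) holds.*

*(c) There are no constants $c>0$ and $\alpha<2$ such that $\beta(\Lambda)\ge c\,\delta(\kappa/\delta)^\alpha$ for all $n$ and $\Lambda$.*

**Proof.** Lemma 4.2 gives $\gamma(\Lambda)\ge g$, so (a) follows from Theorem 3.2.

Now let $A\in\mathcal T(\Lambda)$, and let $f$ be a monic polynomial of degree $m<n$. The $(m+1,1)$ entry of $f(A)$ is $b_1\cdots b_m$. Thus
$$|b_1\cdots b_m|\le\|f(A)\|_2=\max_{\lambda\in\Lambda}|f(\lambda)|. \tag{4}$$
Taking $f(x)=\prod_{\lambda'\neq\lambda}(x-\lambda')$, with $\lambda$ attaining $\kappa$, gives (b).

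For (c), fix $m\ge2$, take $\Lambda=\{j,\ j+\eta:1\le j\le m\}$, and let $\eta\to0^+$. Then $\delta\to m-1$, and $\kappa$ is of exact order $\eta^{1/(2m-1)}$. On the other hand, (4) with $f(x)=\prod_{j=1}^m(x-j)$ gives $\beta=O(\eta^{1/m})$. So $\alpha\ge2-1/m$ for every $m$. ■

In particular, along any family of spectra, $\beta/\delta$ stays away from zero if and only if $\kappa/\delta$ does. The same condition describes the spectra of discrete Schrödinger operators.

**Corollary 4.4** *Let $c>0$. If $\kappa\ge c\delta$, then a positive multiple of $\Lambda$ is the spectrum of a tridiagonal matrix with all $b_k=1$ and with diagonal in an interval of length $7c^{-5}$. Conversely, if a positive multiple of $\Lambda$ is the spectrum of a tridiagonal matrix with all $b_k=1$ and with diagonal in an interval of length $V$, then $\kappa\ge\delta/(V+4)$.*

**Proof.** For the first claim, scale $\Lambda$ so that $\delta=7c^{-5}$ and apply Theorem 4.3(a). The diagonal entries lie in $[x_1,x_n]$. For the second, the scaled set has $\delta\le V+4$, and it has $\kappa\ge1$ by Theorem 4.3(b). ■

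**Remark 4.5** *If the entries only need to be large, no iteration is required. Take the golden ordering and $y_k=g/4$ in (3). Then $\|L-I\|_2\le1/3$, so $R_{k+1,k+1}/R_{kk}\ge1/2$. A single QR factorization of the explicit matrix $L$ thus yields $X^\top DX\in\mathcal T(\Lambda)$ with $\min_kb_k\ge g/8$.*

We end this section by extending Theorem 4.3(a) to every pattern of bounded bandwidth with a free diagonal.

**Theorem 4.6** *Let $w\ge1$, and let $C$ be a real symmetric $n\times n$ matrix with $C_{ij}=0$ for $|i-j|>w$. If*
$$\|C\|_2\le\frac{\delta}{9w}\Big(\frac\kappa\delta\Big)^{5w},$$
*then there is a real symmetric matrix with spectrum $\Lambda$ that agrees with $C$ off the diagonal.*

**Proof.** Assume that $\delta=1$, use the golden ordering, and let $t=g^w/(3w)$. Let $\mathcal K$ be the compact convex set of strictly lower triangular matrices $N$ with $|N_{ij}|\le t$ and with $N_{ij}=0$ for $i-j>w$.

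All distances are at most 1. So, by Lemma 4.2, the denominator of each term of (2) is at least $g^{i-j}$ in absolute value. A term with steps $l_r=k_{r+1}-k_r\in\{1,\dots,w\}$ is therefore bounded by $\prod_r(tg^{-l_r})$. Since $g\le1$, every absolute row or column sum of $L-I$ is at most
$$\sum_{s\ge1}\Big(t\sum_{l=1}^wg^{-l}\Big)^s\le\sum_{s\ge1}3^{-s}=\frac12 .$$
By Lemma 3.1, $\|R\|_2\|R^{-1}\|_2\le3$.

Let $\Psi(N)$ be the strictly lower triangular part of $R^{-1}CR$. Its entries vanish for $i-j>w$ and are bounded by $3\|C\|_2\le t$. Hence $\Psi$ maps $\mathcal K$ continuously into itself, and it has a fixed point. At that point, $R^{-1}(A-C)R=D+N-R^{-1}CR$ is upper triangular. Then $A-C$ is upper triangular and symmetric, that is, diagonal. ■

## 5 Necessity of a good ordering

We now show that the ordering in Theorem 3.2 is necessary, up to a polynomial factor. No relation is assumed between the sizes of the $b_k$, the gaps and the spread.

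We use the following result of Lyons [12, Section 6], in the coupling form given by Strassen's theorem [17]. Let $X$ be an orthogonal $n\times n$ matrix. For a set $S$ of $k$ rows, let
$$\omega(S)=\det\big(X[S,\{1,\dots,k\}]\big)^2,\qquad\omega(\emptyset)=1 .$$
By the Cauchy–Binet formula, $\omega$ is a probability distribution on the sets of each size $k$. The result states that the distributions for sizes $k-1$ and $k$ can be coupled so that the smaller set is contained in the larger one. Composing these couplings gives a random chain
$$\emptyset=S_0\subset S_1\subset\dots\subset S_n,\qquad \mathbb P(S_k=S)=\omega(S)\ \text{ for }|S|=k. \tag{5}$$
This is the type of chain used for pivoting in [16].

**Theorem 5.1** *If $b$ is attainable, then $\mu(\Lambda,b)\le\binom n2$.*

**Proof.** Suppose first that all $b_k\neq0$. Let $A\in\mathcal T(\Lambda)$ have off-diagonal $b$, and let the rows of $X$, indexed by $\lambda\in\Lambda$, be its unit eigenvectors. The three-term recurrence gives
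$$X_{\lambda k}=X_{\lambda1}\,\frac{p_{k-1}(\lambda)}{b_1\cdots b_{k-1}},$$
where $p_{k-1}$ is monic of degree $k-1$ and $X_{\lambda1}\ne0$. So the minors that define $\omega$ are scaled Vandermonde determinants, and they are nonzero. For $|S|=k-1$ and $\lambda\notin S$, it follows that
$$\frac{\omega(S\cup\{\lambda\})}{\omega(S)}=X_{\lambda1}^2\,\frac{\prod_{\lambda'\in S}(\lambda-\lambda')^2}{(b_1\cdots b_{k-1})^2}. \tag{6}$$

The chain (5) defines a random ordering by $S_k=\{\lambda_1,\dots,\lambda_k\}$. Apply (6) with $\lambda=\lambda_i$, once for $S=S_{j-1}$ and once for $S=S_{i-1}$. Dividing, we get for $j<i$
$$M_{ij}^2=\frac{\omega(S_{j-1}\cup\{\lambda_i\})}{\omega(S_{j-1})}\cdot\frac{\omega(S_{i-1})}{\omega(S_i)}\le Z_jY_i,$$
where
$$Z_j=\sum_{\lambda\notin S_{j-1}}\frac{\omega(S_{j-1}\cup\{\lambda\})}{\omega(S_{j-1})},\qquad Y_i=\frac{\omega(S_{i-1})}{\omega(S_i)} .$$

Each set of size $j$ contains $j$ sets of size $j-1$, so
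$$\mathbb EZ_j=\sum_{|S|=j-1}\ \sum_{\lambda\notin S}\omega(S\cup\{\lambda\})=j .$$
Since $\mathbb P(S_{i-1}=S,\ S_i=S')\le\omega(S')$, we also have
$$\mathbb EY_i\le\sum_{|S|=i-1}\ \sum_{\lambda\notin S}\omega(S)=n-i+1 .$$
By the arithmetic–geometric mean inequality,
$$\|M\|_F\le\Big(\sum_{j=1}^{n-1}Z_j\Big)^{1/2}\Big(\sum_{i=2}^nY_i\Big)^{1/2}\le\frac12\Big(\sum_{j=1}^{n-1}Z_j+\sum_{i=2}^nY_i\Big).$$
The right side has expectation at most $\binom n2$. Hence some ordering has $\|M\|_2\le\|M\|_F\le\binom n2$.

If some $b_k$ vanish, apply this argument to each unreduced block of $A$ and concatenate the orderings. The matrix $M$ is then block diagonal, and the bound follows. ■

**Corollary 5.2** *For every $\Lambda$, we have $\gamma(\Lambda)/7\le\beta(\Lambda)\le\binom n2\gamma(\Lambda)$.*

**Proof.** The first inequality follows from Theorem 3.2. For the second, apply Theorem 5.1 to a matrix that attains $\beta$. In the resulting ordering every $M_{ij}\le\binom n2$, so
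$$\prod_{k=j}^{i-1}|\lambda_i-\lambda_k|\ge\beta^{i-j}\Big/\binom n2\ge\Big(\beta\Big/\binom n2\Big)^{i-j}.\qquad ■$$

**Remark 5.3** *The bound in Theorem 5.1 cannot be replaced by $o(\sqrt n)$. Take the spectrum and off-diagonal of $tridiag(-1,2,-1)$, any ordering, and $r=n-j+1\ge2$. Then $\prod_{i>j}M_{ij}$ is the reciprocal of the absolute Vandermonde determinant of $r$ points in $[0,4]$. The monic Chebyshev polynomials of this interval are bounded by 2. By Hadamard's inequality, the determinant is at most $\sqrt r(2\sqrt r)^{r-1}\le(4\sqrt n)^{r-1}$. So the subdiagonal entries in each column of $M$ have mean at least $1/(4\sqrt n)$, and $\|M\|_2\ge\frac1n\sum_{i,j}M_{ij}\ge(n-1)/(8\sqrt n)$.*

## 6 Computational complexity

The bounds in (1) are easy to evaluate but differ by a power. Those in Corollary 5.2 differ only by a polynomial factor but involve all orderings. The next result shows that, unless P = NP, no estimate can be both easy to evaluate and that accurate.

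**Theorem 6.1** *Fix an integer $p\ge1$. For rational eigenvalues given in binary, it is NP-hard to approximate $\beta(\Lambda)$ within a factor $2^{n^p}$.*

**Proof.** Yu, Hoogeveen and Lenstra [21] proved that the following restricted numerical 3-dimensional matching problem is NP-complete. Given nonnegative integers $u_1,\dots,u_m,e$ with $\sum_ju_j+m(m+1)=me$, decide whether there are permutations $\pi,\rho$ of $\{1,\dots,m\}$ with $u_j+\pi(j)+\rho(j)=e$ for all $j$.

Let $d_j=e-u_j-1$, so that $\sum_jd_j=m^2$. We may assume that $1\le d_j\le2m-1$, since otherwise the answer is no. Set $n=2m$, $\varepsilon=2^{-n^{p+4}}$, and
$$\Lambda=\{2j,\ 2j+\varepsilon^{d_j}:1\le j\le m\}.$$
This set has polynomial bit size. Distances between members of different pairs lie in $[1,n]$.

Suppose that $\pi$ and $\rho$ exist. Put the members of pair $j$ at positions $m+1-\pi(j)$ and $m+\rho(j)$, which are $d_j$ apart. In this ordering, a product of $l$ factors in the definition of $\gamma$ has at most one factor below 1. That factor is some $\varepsilon^{d_j}$ with $d_j\le l$. Hence $\gamma\ge\varepsilon$, and $\beta\ge\varepsilon/7$.

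Suppose now that they do not exist. In any ordering, let $s_j$ be the distance between the positions of pair $j$. Then $\sum_js_j\le m^2$, with equality only if the earlier members fill the first $m$ positions. If $s_j\ge d_j$ for all $j$, then equality holds throughout, and the positions define $\pi$ and $\rho$. So some $s=s_j$ satisfies $s\le d_j-1$. The product of $s$ factors that spans this pair is at most $\varepsilon^{s+1}n^{s-1}$. Thus $\gamma\le n\varepsilon^{1+1/n}$, and Corollary 5.2 gives $\beta\le\frac12n^3\varepsilon^{1+1/n}$.

The ratio of the two bounds on $\beta$ exceeds $2^{n^{p+3}}/(4n^3)>2^{2n^p}$. An approximation within a factor $2^{n^p}$ therefore distinguishes the two cases. ■

## 7 Examples

The following examples are computed exactly.

First, let $\Lambda$ be the spectrum of $tridiag(-1,2,-1)$, as in the first experiment of [3]. Every $A\in\mathcal T(\Lambda)$ satisfies $2\sum_kb_k^2\le tr\big((A-2I)^2\big)=2(n-1)$. Hence $\beta=1$, whereas the values of $\min(|NZ|)$ in [3, Table 1] range from 0.06 to 0.72. Here
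$$\kappa^{n-1}=\min_i\frac{n+1}{2\sin^2\big(i\pi/(n+1)\big)},$$
so $\kappa\to1$ as $n\to\infty$. The upper bound in (1) is thus asymptotically attained.

Second, let $\Lambda=\{0,1,3\}$. Both of the matrices
$$\begin{bmatrix}3/2&3/2&0\\3/2&3/2&0\\0&0&1\end{bmatrix},\qquad\begin{bmatrix}1&1&0\\1&2&1\\0&1&1\end{bmatrix}$$
belong to $\mathcal T(\Lambda)$. By Proposition 2.1, the first one maximizes the sum of squares, and every maximizer has $\min(|NZ|)=0$. The second one has $\min(|NZ|)=1$.

Third, let $n=2m\ge4$ and $\Lambda=\{j/m,\ j/m+2^{1-n}:1\le j\le m\}$, so that $\delta\le1$. The distance between members of pairs $j\ne j'$ is at least $|j-j'|/n$. Since $(j-1)!\,(m-j)!\ge\big((m-1)/(2e)\big)^{m-1}$, we get
$$\kappa^{n-1}\ge2^{1-n}(8e)^{2-n},\qquad\text{and so}\qquad\kappa\ge\frac1{16e}.$$
By Theorem 4.3, all off-diagonal entries can be prescribed freely up to an absolute constant. A condition based on the smallest gap allows only entries of order $2^{-n}$.

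## 8 Concluding Remarks

We have determined which spectra allow all off-diagonal entries of a tridiagonal matrix to be comparable to the spread. The answer depends only on the ratio $\kappa/\delta$, uniformly in $n$. When this ratio is bounded below, one QR factorization gives a matrix whose smallest off-diagonal entry is optimal up to a constant factor. This matrix could also serve as a feasible starting point for the manifold schemes of [3].

Some questions remain open. The best exponent in (1) lies between 2 and 5, and we have not determined it. We also do not know whether $\binom n2$ can be replaced by an absolute constant in Corollary 5.2. Remark 5.3 does not exclude this, because a constant loss in $\gamma$ allows a constant loss in each factor of $M_{ij}$. Finally, for patterns other than the tridiagonal one, Theorem 4.6 is only a sufficient condition. A converse would have to account for the multiple eigenvalues that those patterns allow.
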